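# Minimax Transfer Learning for High-dimensional Quantile Regression from Central to Extreme Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing error bounds for transfer learning in sparse quantile regression concern a fixed central quantile level. We give a two-step procedure, made of two linear programs, whose $\ell_1/\ell_2$ bounds hold with constants independent of the level, down to the boundary $\tau=0$. Each study may have its own design and its own tail. The bounds are minimax optimal when the number of sources is bounded. The $\ell_2$ bound is also optimal for any number of sources if the average source is as informative as the target. At extreme levels a cube-root term replaces the familiar fourth-root cost of the contrasts. Under the conditions of Zhang and Zhu (2022), the result sharpens both of their bounds and lowers their sample size requirement from $s^2\log p$ to $s\log p$. For a common tail, a data-driven version adapts to the sparsity, the contrasts and the tail.

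## 1 Introduction

Auxiliary data are most valuable where the target sample is thin, and for quantile regression (QR) this means the tails. At level $\tau$, only about $n_0\tau$ of the $n_0$ target observations fall below the quantile, and there may be none. This paper determines how much related studies can help, from the median to the edge of the distribution.

We observe a target study, $k=0$, and $K$ transferable sources, with $n=\sum_{k=0}^Kn_k$ observations in total:
$$
y_i^{(k)}=(x_i^{(k)})^\top w^{(k)}+\epsilon_i^{(k)},\qquad \mathbb P(\epsilon_i^{(k)}\le0\mid x_i^{(k)})=\tau,\qquad i\in[n_k].\tag{1}
$$
The target coefficient $\beta=w^{(0)}\in\mathbb R^p$ satisfies $\|\beta\|_0\le s$, and $\|\beta-w^{(k)}\|_1\le\eta$ for every $k$. We take $\tau\in[0,1/2]$. Upper levels follow by changing the sign of the response.

Two-step transfer was developed for mean regression by Bastani (2021), Li, Cai and Li (2022) and Tian and Feng (2023). For QR at a fixed level, Theorem 1 of Zhang and Zhu (2022) gives
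$$
\|\hat\beta-\beta\|_1\lesssim s\sqrt{\frac{\log p}{n}}+\eta,\qquad
\|\hat\beta-\beta\|_2\lesssim\frac{\sqrt{s\log p}}{(n_0n)^{1/4}}+\sqrt\eta\Big(\frac{\log p}{n_0}\Big)^{1/4}.\tag{2}
$$
It assumes similar Hessians, bounded covariates, Lipschitz densities bounded below around the quantile, $\eta=O(1)$, and at least order $s^2\log p$ source observations. Related results are due to Huang, Wang and Wu (2022), Jin et al. (2022) and Qiao, He and Zhou (2024).

The closest later work is Bai et al. (2024). They remove the Hessian condition and obtain the $\ell_2$ rate $\sqrt{s\log p/n}+\sqrt\eta(\log p/n_0)^{1/4}$ for large sources. Their growth condition entails $s^2\log p\lesssim\sqrt{n_0}$, and they note a gap between their upper and lower bounds when the error densities differ. Xing, Wang and Xu (2026) reweight individual source observations when errors are independent of covariates. All of this work keeps $\tau$ fixed.

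Extreme levels have been studied for a single sample, by Chernozhukov (2005) in fixed dimension and by Tang, Wang and Li (2024) in high dimension. The direct estimator in the latter paper requires a tail probability above $\sqrt{s\log p/n_0}$. We know of no transfer bound that is sharp in $\tau$.

To preview the result, let the error densities be of order $f$ just above the quantile, let the average source be at least as large as the target, and put $L=\log(pK)$. Under the conditions of Section 3, the minimax $\ell_2$ rate is
$$
\omega(n)+\min\Big\{\omega(n_0),\ \eta,\ \Big(\frac{\tau\eta^2L}{f^2n_0}\Big)^{1/4}+\Big(\frac{\eta^2L}{fn_0}\Big)^{1/3}\Big\},\qquad
\omega(m)=\frac1f\Big(\sqrt{\frac{\tau sL}{m}}+\frac{sL}{m}\Big).\tag{3}
$$
Our contributions are as follows.

1. Theorem 1 bounds the error uniformly in $\tau$, for study-specific tails. It requires neither Hessian similarity, bounded covariates, smooth densities, nor any probability mass below the quantile.
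2. Corollary 1 improves (2) under the conditions used to prove it.
3. Theorem 2 gives lower bounds uniformly in $\tau$. In particular, the cube-root term in (3) is unavoidable.
4. Theorem 3 attains the $\ell_2$ rate without knowing $s$, $\eta$ or the common tail.

Section 2 presents the algorithms, Section 3 the theory, and Section 4 the remaining gaps. Proofs are in the Appendix.

We write $[m]=\{1,\dots,m\}$, $z_\pm=\max(\pm z,0)$ and $\rho_t(z)=tz+z_-$. The map $H_j$ keeps the $j$ entries of a vector that are largest in absolute value and sets the others to zero. Throughout, $p\ge3$, $s,K\ge1$, and $L\ge\log(pK)$ is a chosen confidence parameter.

## 2 Methodology

### 2.1 QR at a shifted level

For small $\tau$, the check loss barely penalizes a fit that is too low. At $\tau=0$ it does not penalize it at all. Suppose, however, that the error has mass at least $2\Delta$ in $(0,r]$. Then the loss at level $\tau+\Delta$ grows with slope at least $\Delta$ in both directions, outside a window of width $r$. We therefore fit at a slightly higher level.

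Approaching a boundary through a nearby quantile is familiar in frontier estimation (Aragon, Daouia and Thomas-Agnan, 2005), as is linear programming for one-sided errors (Smith, 1994). Here the shift also determines the penalties and the weights of the studies.

Given *gaps* $\Delta_0,\dots,\Delta_K\in(0,1/2]$, define
$$
a_k=\frac{\Delta_k}{\tau\vee\Delta_k},\quad d_k=\frac{n_ka_k\Delta_k}{L},\quad d_+=\sum_{k=1}^Kd_k,\quad
\lambda_k=C_\lambda(\sqrt{d_k}+a_k),\quad\lambda_+=2C_\lambda\sqrt{d_+}.
$$
Assign each observation independently and uniformly to one of three folds, and let
$$
Q_{k,j}(w)=\frac{a_k}{L}\sum_{i\text{ in fold }j}\rho_{\tau+\theta_k}\big(y_i^{(k)}-(x_i^{(k)})^\top w\big).
$$
The *shift* is $\theta_k=\Delta_k$ unless stated otherwise.

### 2.2 Shifted two-step QR transfer

Each source receives its own contrast, and the fitted source coefficients are then averaged. This device is taken from TransFusion (He et al., 2024); see also Li et al. (2024).

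**Algorithm 1.** *Input:* the data, the gaps, and a cap $\bar s$.

1. **Transferring.** Let $(\hat u,\hat v_1,\dots,\hat v_K)$ minimize
$$\sum_{k=1}^KQ_{k,1}(u+v_k)+\lambda_+\|u\|_1+5\sum_{k=1}^K\lambda_k\|v_k\|_1.$$
Put $\tilde w=\hat u+\sum_k(d_k/d_+)\hat v_k$ and $\hat w=H_{\bar s}(\tilde w)$.
2. **Debiasing.** Let $\hat\delta$ minimize $Q_{0,2}(\hat w+\delta)+\lambda_0\|\delta\|_1$.

*Output:* $\hat\beta=\hat w+\hat\delta$.

Both steps are linear programs. The cap $\bar s=p$ means no truncation, and $\bar s=0$ gives a target-only fit.

### 2.3 Data-driven choice of the gap

When the studies share a tail, one gap serves all of them. We choose it by the method of Lepski (1990), with radii estimated from residuals. The constants $C_0$, $M$ and $\bar\Delta$ are specified in Section 3.

**Algorithm 2.** Let $\mathcal G=\{2^{-j}\bar\Delta/(2M):j=0,1,\dots\}\cap[1/n,\infty)$.

1. **Candidates.** For each $\Delta\in\mathcal G$, run Algorithm 1 with all gaps equal to $\Delta$, once with $\bar s=p$ and once with $\bar s=0$.
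2. **Validation.** If $d_0\ge C_0$, let $\hat\beta_\Delta$ be the candidate with the smaller $Q_{0,3}$, and let $\mathcal V$ be fold 3 of the target. Otherwise take the first candidate, and let $\mathcal V$ be fold 3 of the sources. Let $\hat r_\Delta$ be the $\lceil M\Delta|\mathcal V|\rceil$-th smallest absolute residual of $\hat\beta_\Delta$ on $\mathcal V$, or $\infty$ if $\mathcal V$ is empty.
3. **Selection.** Let $\hat\Delta$ be the smallest $\Delta\in\mathcal G$ such that $\|\hat\beta_\Delta-\hat\beta_{\Delta'}\|_2\le2\hat r_{\Delta'}$ for all $\Delta'\ge\Delta$ in $\mathcal G$.

*Output:* $\hat\beta_{\hat\Delta}$.

## 3 Theoretical Guarantees

### 3.1 Estimation error

**Condition 1.** For every covariate vector $x$, unit vector $u$ and $t\ge0$, we have $\mathbb P(|u^\top x|\ge v_1t)\le2e^{-t^2/2}$ and $\mathbb E(u^\top x)^2\ge\gamma_p>0$.

**Condition 2.** Distinct observations are independent, and the target is an i.i.d. sample from (1). The sources are disjoint, but may contain target observations. In each source, the quantile restriction in (1) may be weakened to
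$$
\mathbb P(\epsilon_i^{(k)}\le0\mid x_i^{(k)})\le A\tau,\qquad\sum_{i=1}^{n_k}\mathbb E\big[x_i^{(k)}(\mathbf I\{\epsilon_i^{(k)}\le0\}-\tau)\big]=0,
$$
where $A\ge1$.

This latitude lets us treat a pooled sample as a single source. Next, each study has a *tail function* $g_k$, an increasing bijection of $[0,\infty)$.

**Condition 3 (study $k$ is regular at $r>0$).** For each of its observations, almost surely,
$$
\text{(a)}\ \ \mathbb P(0<\epsilon\le r\mid x)\ge2g_k(r),\qquad
\text{(b)}\ \ \mathbb P(|\epsilon|\le t\mid x)\le Ag_k(r)e^{t/r}\quad\text{for all }t\ge0.
$$

**Remark 1.** Part (a) is one-sided. Part (b) allows the mass to grow exponentially away from the quantile. The following examples are checked in Appendix B; in the last two, the error is independent of $x$.

- For any $\tau\in[0,1/2]$, a conditional density that is at least $2f$ on $(0,r]$ and at most $Af$ everywhere is regular at $r$, with $g(r)=fr$.
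- A log-concave law with density $f$ at its $\tau$-quantile is regular with $g(r)=fr/8$ whenever $g(r)\le\tau/16$.
- A Student law with density $f$ at its $\tau$-quantile, $\tau\le1/4$, is regular with $g(r)=cfr$ whenever $g(r)\le c\tau/\log(1/\tau)$. The constants depend only on the degrees of freedom.

The rate is expressed through the *capacities*
$$
d_k(r)=\frac{n_k\,g_k(r)^2}{L\{\tau\vee g_k(r)\}},\qquad d_+(r)=\sum_{k=1}^Kd_k(r).
$$
These are the quantities of Section 2.1 evaluated at $\Delta_k=g_k(r)$. Informally, $d_k(r)$ is the number of coefficients that study $k$ can estimate with total error $r$. Define four radii by
$$
d_0(r_0)=C_0s,\qquad d_+(r_+)=C_0s,\qquad\psi_0^2\{1\vee d_0(\psi_0)\}=\eta^2,\qquad\psi_+^2\{1\vee d_+(\psi_+)/K\}=\eta^2,
$$
and set
$$
\tilde r=r_+\vee\psi_+,\qquad R=r_0\wedge(\tilde r\vee\psi_0).
$$
The constants $C_\lambda$ and $C_0$ are fixed in Appendix A. They, and the generic constants $C$, depend only on $(v_1,\gamma_p,A)$ unless stated otherwise. In particular, they do not depend on $\tau$, $K$ or the $g_k$.

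**Theorem 1.** *Assume Conditions 1 and 2, $n_0\ge18L$, and that the target is regular at $R$. Run Algorithm 1 with $\bar s=s$ and $\Delta_0=g_0(R)$. If $R<r_0$, assume also that every source is regular at $\tilde r$, and take $\Delta_k=g_k(\tilde r)$. If $R=r_0$, the source gaps are arbitrary. Then, with probability at least $1-5e^{-L}$,*
$$
\|\hat\beta-\beta\|_2\le CR,\qquad\|\hat\beta-\beta\|_1\le C\min\{\sqrt s\,R,\ \sqrt s\,r_++\sqrt K\eta\}.
$$
*One may instead use $\theta_k=0$ in any study that also satisfies $\mathbb P(-r\le\epsilon\le0\mid x)\ge g_k(r)$ at its radius $r$.*

**Remark 2.** Suppose that $g_k(r)=fr$ for all $k$ and $n-n_0\ge Kn_0$. Then $r_+\le r_0$ and $\psi_+\le\psi_0$, so $R=r_+\vee(r_0\wedge\psi_0)$. Solving the defining equations gives (3). The cube-root term exceeds the fourth-root term exactly when $\tau<(f^2\eta^2L/n_0)^{1/3}$.

More generally, for $\tau=0$ and $g_k(r)=r^\nu$,
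$$
R\asymp\Big(\frac{sL}{n}\Big)^{1/\nu}+\min\Big\{\Big(\frac{sL}{n_0}\Big)^{1/\nu},\ \eta,\ \Big(\frac{\eta^2L}{n_0}\Big)^{1/(\nu+2)}\Big\}.
$$
Thus a target with no observation below the quantile can still correct the bias of the sources. For $\nu=1$, transfer improves on $r_0$ precisely when $n\gg n_0$ and $\eta\ll s^{3/2}L/n_0$. At central levels the corresponding threshold is $\eta\ll s\sqrt{L/n_0}$.

We now return to the setting of (2), where the sources may be arbitrarily small.

**Corollary 1.** *Fix $\tau\in(0,1)$ and assume Conditions 1, 3, 4 and 5 of Zhang and Zhu (2022). Suppose that $\eta=O(1)$, $n_0\ge C\log p$ and $n\ge Cs\log p$. Apply Algorithm 1 with all the data as one source, $L=\log p$, $\bar s=s$, zero shifts, and gaps at most $\tau\wedge(1-\tau)$. With probability at least $1-5/p$,*
$$
\|\hat\beta-\beta\|_2\lesssim\sqrt{\frac{s\log p}{n}}+\min\Big\{\eta,\ \sqrt\eta\Big(\frac{\log p}{n_0}\Big)^{1/4},\ \sqrt{\frac{s\log p}{n_0}}\Big\},
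$$
$$
\|\hat\beta-\beta\|_1\lesssim s\sqrt{\frac{\log p}{n}}+\min\Big\{\eta,\ s\sqrt{\frac{\log p}{n_0}}\Big\}.
$$
*The estimator does not depend on the gaps or on $\eta$. Here constants may also depend on $\tau$, on the bound on $\eta$, and on the constants in those conditions.*

**Remark 3.** The first $\ell_2$ term is smaller than its counterpart in (2) by the factor $(n/n_0)^{1/4}$. Neither bound exceeds the target-only rate. At central levels, Theorem 1 also improves on Bai et al. (2024), since it allows $s$ to exceed $n_0$.

### 3.2 Minimax optimality

**Condition 4.** For some $\nu\ge1$, each $g_k$ is linear on $\{r:g_k(r)\le\tau\}$ and satisfies
$$(r'/r)^{1/\nu}\le g_k(r')/g_k(r)\le(r'/r)^\nu\qquad\text{for }0<r\le r'.$$

Let $\mathcal P$ consist of all models (1) with disjoint i.i.d. studies, $N(0,I_p)$ covariates, $\|\beta\|_0\le s$ and $\max_k\|\beta-w^{(k)}\|_1\le\eta$, in which study $k$ is regular at every $r$ with $g_k(r)\le1/10$.

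**Theorem 2.** *Assume Condition 4. Let $A$ exceed a constant depending on $\nu$, let $p$ exceed an absolute constant, and let $s\le\sqrt p$, $K\le p$ and $L=\log(pK)$. Put $R_*=r_0\wedge(r_+\vee\psi_0)$. There is $c>0$, depending only on $\nu$ and $C_0$, such that for every $\tau\in[0,1/2]$,*
$$
\inf_{\hat\beta}\sup_{\mathcal P}\mathbb P(\|\hat\beta-\beta\|_2\ge cR_*)\ge\tfrac12,\qquad
\inf_{\hat\beta}\sup_{\mathcal P}\mathbb P\big(\|\hat\beta-\beta\|_1\ge c\{\sqrt s\,r_0\wedge(\sqrt s\,r_+\vee\eta)\}\big)\ge\tfrac12.
$$

**Remark 4.** If $R_*=r_0$, then $R=R_*$. Otherwise $d_+(R_*)\ge C_0s>d_0(R_*)$. Put $\chi^2=1\vee\{Kd_0(R_*)/d_+(R_*)\}$, which is at most $K$. Then
$$(\chi R_*)^2\{1\vee d_+(\chi R_*)/K\}\ge R_*^2\{1\vee d_0(R_*)\}\ge\eta^2.$$
Hence $\psi_+\le\chi R_*$, and so $R_*\le R\le\chi R_*$.

It follows that, wherever Theorem 1 applies on $\mathcal P$, it is minimax in both norms for bounded $K$. It is minimax in $\ell_2$ for any $K\le p$ when $d_+(R_*)/K\gtrsim d_0(R_*)$.

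Unequal densities are covered. If $g_k(r)=f_kr\le\tau$ at the relevant radii, then $r_0\wedge r_+\asymp(\tau sL/\sum_{k\ge0}n_kf_k^2)^{1/2}$. By Cauchy–Schwarz, this is of no larger order than the term $\sqrt{ns\log p}/\sum_{k\ge0}n_kf_k$ of Bai et al. (2024). Our weights do require the $f_k$ up to constants.

### 3.3 Adaptation

**Theorem 3.** *Assume Conditions 1 and 2 and $n_0\ge18L$. Suppose that all studies share an unknown tail function $g$ and are regular at every $r$ with $g(r)\le\bar\Delta$, for a given $\bar\Delta\le1/2$. There is $M=M(v_1,\gamma_p,A)\ge1$ such that, if $g(R)\le\bar\Delta/(2M)$, the output of Algorithm 2 satisfies*
$$
\|\hat\beta_{\hat\Delta}-\beta\|_2\le C\,g^{-1}\{4Mg(R)\}
$$
*with probability at least $1-Ce^{-L}\log n$. Under Condition 4, the right side is at most $C(4M)^\nu R$.*

**Remark 5.** Algorithm 2 uses none of $s$, $\eta$ and $g$. It does use $\bar\Delta$ and the constants $(v_1,\gamma_p,A)$.

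## 4 Discussion

The capacities $d_k(r)$ govern transfer at central, intermediate and boundary levels alike. Three questions remain open here.

First, with many sources that are each much weaker than the target, our upper and lower bounds can differ by a factor of up to $\sqrt K$. Second, for unbounded tails such as the Gaussian or Student, Condition 3(b) confines the result to the ranges in Remark 1. We do not extrapolate beyond the data in those cases. Third, Theorem 3 does not adapt to unknown tails that differ between studies.

We have taken the transferable set as given, and have made no numerical study.

## Appendix A. Proof of Theorem 1

By Hölder's inequality, Condition 1 gives $\kappa\in(0,1]$ with $\mathbb E|u^\top x|\ge6\kappa\|u\|_2$ for all $u$. We choose $C_\lambda\ge1$ in Lemma 2 and set $C_0=128C_\lambda^2/\kappa^2$.

### A.1 A homogeneous minorant of the loss

We start from the identity of Knight (1998) and discard all curvature outside a window. This is in the spirit of the small-ball method (Mendelson, 2015).

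**Lemma 1.** *Let $(x,\epsilon)$ be an observation from a study that is regular at $r$. Put $\Delta=g_k(r)$, and let $\theta\in\{\Delta,0\}$ be permitted by Theorem 1. There is a function $\phi(z)=\zeta z+J|z|/2$, with $\zeta$ and $J\ge0$ depending on $(x,\epsilon)$, such that:*

1. *$\mathbb E[\phi(z)\mid x]=\{\mathbb P(\epsilon\le0\mid x)-\tau\}z+\Delta|z|$.*
2. *The Lipschitz bound $\xi=|\zeta|+J/2$ satisfies $\xi\le2$ and $\mathbb E[\xi^2\mid x]\le C(\tau\vee\Delta)$.*
3. *For each $b$ with $\|b\|_2\le Br$, there is $W\ge0$ with $\mathbb Ee^{W/r}\le1+C_B\Delta$ such that, for all $z$,*
$$\rho_{\tau+\theta}(\epsilon-x^\top b-z)-\rho_{\tau+\theta}(\epsilon-x^\top b)\ge\phi(z)-W.$$

*Proof.* Put
$$
J^+=\frac{(\Delta+\theta)\mathbf I\{0<\epsilon\le r\}}{\mathbb P(0<\epsilon\le r\mid x)},\qquad
J^-=\frac{(\Delta-\theta)\mathbf I\{-r\le\epsilon\le0\}}{\mathbb P(-r\le\epsilon\le0\mid x)},
$$
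with $J^-=0$ when $\theta=\Delta$. Let
$$J=J^++J^-,\qquad\zeta=\mathbf I\{\epsilon\le0\}-\tau-\theta+(J^+-J^-)/2.$$
Then $J\le\mathbf I\{|\epsilon|\le r\}$ and $\mathbb E[J^\pm\mid x]=\Delta\pm\theta$, which gives part 1. Part 2 follows from $\xi\le|\mathbf I\{\epsilon\le0\}-\tau-\theta|+J\le2$ and $\xi^2\le2\xi$.

For part 3, write
$$
D(z):=\rho_{\tau+\theta}(\epsilon-z)-\rho_{\tau+\theta}(\epsilon)=z(\mathbf I\{\epsilon\le0\}-\tau-\theta)+\Gamma(z).
$$
Here $\Gamma(z)=(z-\epsilon)_+$ if $\epsilon>0$, and $\Gamma(z)=(\epsilon-z)_+$ otherwise. Therefore
$$
J^+z_++J^-z_--rJ\le\Gamma(z)\le|z|\,\mathbf I\{|\epsilon|\le|z|\}.
$$
Since $\phi(z)=z(\mathbf I\{\epsilon\le0\}-\tau-\theta)+J^+z_++J^-z_-$, we obtain
$$\phi(z)-rJ\le D(z)\le\phi(z)+\Gamma(z).$$

Let $z_0=x^\top b$. We have $\phi(z_0+z)-\phi(z_0)\ge\phi(z)-J|z_0|$. Hence $D(z_0+z)-D(z_0)\ge\phi(z)-W$, where
$$W=(r+2|z_0|)\,\mathbf I\{|\epsilon|\le r\vee|z_0|\}.$$
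Conditions 3(b) and 1 give $\mathbb Ee^{W/r}\le1+Ae^2\Delta\,\mathbb Ee^{3|z_0|/r}\le1+C_B\Delta$. ∎

**Lemma 2.** *The following statements hold for a sufficiently large $C_\lambda$, which does not depend on $B$.*

*(a) Let every source be regular at $r$, with $\Delta_k=g_k(r)$ and $d_+\ge1$. Fix vectors $b_k$ with $\|b_k\|_2\le Br$, and put $P(u,v)=\lambda_+\|u\|_1+\sum_k\lambda_k\|v_k\|_1$. With probability at least $1-2e^{-L}$, for all $u,v_1,\dots,v_K$,*
$$
\sum_k\{Q_{k,1}(w^{(k)}+b_k+u+v_k)-Q_{k,1}(w^{(k)}+b_k)\}\ge\kappa\sum_kd_k\|u+v_k\|_2-\tfrac12P(u,v)-C_Brd_+.
$$

*(b) Let the target be regular at $r$, with $\Delta_0=g_0(r)$, and let $j\in\{2,3\}$. Condition on the fold labels and the earlier folds, and suppose that fold $j$ contains at least $n_0/6$ target observations. Let $b$ be a function of the conditioning variables with $\|b\|_2\le Br$. With conditional probability at least $1-2e^{-L}$, for all $v$,*
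$$
Q_{0,j}(\beta+b+v)-Q_{0,j}(\beta+b)\ge\kappa d_0\|v\|_2-\tfrac12\lambda_0\|v\|_1-C_Br(d_0+a_0).
$$

*Proof.* (a) Let $\iota_i$ indicate membership of fold 1. By Lemma 1, $L$ times the left side is at least $Z(u,v)-\sum_{k,i}a_kW_i$, where
$$
Z(u,v)=\sum_{k,i}a_k\iota_i\,\phi_i\big(x_i^\top(u+v_k)\big).
$$
By Condition 2, the linear terms in $\mathbb EZ$ cancel within each source. Thus $\mathbb EZ(u,v)\ge\kappa L\sum_kd_k\|u+v_k\|_2$.

The process $Z$ is positively homogeneous. It therefore suffices to show that $\Omega=\sup_{P(u,v)\le1}|Z-\mathbb EZ|$ is at most $L/2$.

We apply symmetrization and the contraction inequality for convex increasing functions (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Each costs a factor 2. With independent signs $\sigma_i$ and any $t>0$, they give
$$
\mathbb Ee^{t\Omega}\le\mathbb E\exp\Big\{4t\sup_{P(u,v)\le1}\Big|\sum_{k,i}\sigma_ia_k\iota_i\xi_i\,x_i^\top(u+v_k)\Big|\Big\}.
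$$
The supremum is a maximum of linear forms over the $2p(K+1)$ extreme points of $\{P\le1\}$.

Take $t=C_\lambda/8$. At an extreme point the exponent is $\pm\sum\sigma_ih_k\iota_i(\xi_i/2)x_{ij}$, with $h_k=C_\lambda a_k/\lambda\le1$. Either $\lambda=\lambda_+$ and the sum covers all sources, or $\lambda=\lambda_k$ and it covers source $k$ only.

For $0\le h\le1$ we have $\cosh(hz)-1\le h^2\cosh z$. So part 2 of Lemma 1 gives
$$\mathbb E\cosh\{h_k\iota_i(\xi_i/2)x_{ij}\}\le1+Ch_k^2(\tau\vee\Delta_k),$$
with $C$ independent of $C_\lambda$. Since $n_ka_k^2(\tau\vee\Delta_k)=Ld_k$, the product over observations is at most $e^{CL}$ in either case. Hence
$$
\mathbb P(\Omega>L/2)\le2p(K+1)\,e^{CL-C_\lambda L/16}\le e^{-L}
$$
for large $C_\lambda$.

It remains to bound the $W_i$. Let $\bar a=\max_{k\ge1}a_k\le1$. By convexity, $\mathbb Ee^{a_kW_i/(\bar ar)}\le1+C_Ba_k\Delta_k/\bar a$. Markov's inequality then gives $\sum a_kW_i\le rL(C_Bd_++\bar a)$ with probability at least $1-e^{-L}$. Finally, $\bar a\le d_+$.

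(b) Conditionally, the target observations in fold $j$ are i.i.d., and their number lies in $[n_0/6,n_0]$. Repeat the argument with one study, no variable $u$, and $\bar a=a_0$. ∎

### A.2 The two steps

**Proposition 1.** *Let $r\ge\tilde r$, let every source be regular at $r$, and let $\Delta_k=g_k(r)$ and $\bar s\in\{s,p\}$. With probability at least $1-2e^{-L}$,*
$$\hat w=\beta+b+c,\qquad\|b\|_2\le Cr,\qquad\|c\|_1\le2\eta.$$
*If $\bar s=s$, then $b$ can be taken $2s$-sparse.*

*Proof.* If $\eta>r$, put $c_k=w^{(k)}-\beta$ and $b_k=0$. If $\eta\le r$, put $c_k=0$ and $b_k=\beta-w^{(k)}$. In both cases $\beta+c_k=w^{(k)}+b_k$ and $\|b_k\|_2\le r$.

Write
$$u=\hat u-\beta,\qquad v_k=\hat v_k-c_k,\qquad\alpha_k=d_k/d_+,\qquad e=u+\sum_k\alpha_kv_k,$$
and let $S$ be the support of $\beta$. Compare the minimizer with $(\beta,c_1,\dots,c_K)$. Lemma 2(a) and the triangle inequality give
$$
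\kappa d_+\|e\|_2+\tfrac92\sum_k\lambda_k\|v_k\|_1\le Crd_++2\lambda_+\|u_S\|_1+10\sum_k\lambda_k\|c_k\|_1.
$$

We have $\|u_S\|_1\le\sqrt s\|e\|_2+\sum_k\alpha_k\|v_k\|_1$. Moreover $\alpha_k\lambda_+\le2\lambda_k$, and $d_+\ge C_0s$ implies $2\lambda_+\sqrt s\le\kappa d_+/2$. So the term $2\lambda_+\|u_S\|_1$ is absorbed by the left side.

The last term vanishes if $\eta\le r$. If $\eta>r$, then $r\ge\psi_+$ forces $d_+>K$ and $\eta\le r\sqrt{d_+/K}$. In that case
$$\sum_k\lambda_k\|c_k\|_1\le C_\lambda(\sqrt{Kd_+}+K)\eta\le2C_\lambda rd_+.$$
Thus $\|e\|_2\le Cr$, and $\tilde w-\beta=e+\sum_k\alpha_kc_k$. This settles the case $\bar s=p$.

For $\bar s=s$, let $\hat S$ be the retained set and put $z=\tilde w-\beta$. Choose an injection $\pi:S\setminus\hat S\to\hat S\setminus S$. The vector $\hat w-\beta$ equals $z$ on $\hat S$ and vanishes outside $S\cup\hat S$. For $j\in S\setminus\hat S$,
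$$|\hat w_j-\beta_j|\le|z_j|+|\tilde w_j|\le|z_j|+|z_{\pi(j)}|.$$
Hence $|\hat w-\beta|$ is bounded coordinatewise by the sum of two nonnegative vectors, one with $\ell_2$ norm at most $2\|e\|_2$ and one with $\ell_1$ norm at most $2\eta$. Splitting each coordinate proportionally gives $b$ and $c$. ∎

**Proposition 2.** *Let the target be regular at $r$, with $\Delta_0=g_0(r)$. Condition as in Lemma 2(b) with $j=2$. Suppose that one of the following holds:*

- *(i) $r\ge\psi_0$, and $\hat w=\beta+b+c$ with $\|b\|_2\le Br$ and $\|c\|_1\le2\eta$;*
- *(ii) $r\ge r_0$ and $\|\hat w\|_0\le s$, in which case we put $b=0$ and $c=\hat w-\beta$.*

*With conditional probability at least $1-2e^{-L}$, the vector $v=\hat\beta-\beta-b$ satisfies*
$$\|v\|_2\le C_Br,\qquad\|v\|_1\le C_Br\sqrt{1\vee d_0}.$$

*Proof.* Compare $\hat\delta=v-c$ with $-c$. Lemma 2(b) gives
$$
\kappa d_0\|v\|_2+\tfrac12\lambda_0\|v\|_1\le C_Br(d_0+a_0)+2\lambda_0\min\{\|c\|_1,\|v_{\operatorname{supp}(c)}\|_1\}.
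$$
In case (i), the last term is at most $4\lambda_0r\sqrt{1\vee d_0}\le Cr(d_0+\lambda_0)$. In case (ii), it is at most $2\lambda_0\sqrt{2s}\|v\|_2\le\kappa d_0\|v\|_2/2$.

Since $a_0\le\lambda_0$, both cases yield
$$d_0\|v\|_2+\lambda_0\|v\|_1\le C_Br(d_0+\lambda_0).$$
Now use $\|v\|_2\le\|v\|_1$ for the first claim, and $d_0/\lambda_0\le\sqrt{d_0}$ for the second. ∎

*Proof of Theorem 1.* By Hoeffding's inequality, fold 2 contains at least $n_0/6$ target observations with probability at least $1-e^{-L}$.

If $R=r_0$, apply Proposition 2(ii) at $r=R$. Otherwise $R=\tilde r\vee\psi_0$, and we apply Proposition 1 at $\tilde r$ and then Proposition 2(i) at $R$. In both cases $\hat\beta-\beta=b+v$, where $b$ is $2s$-sparse and
$$\|b\|_2\le C(\tilde r\wedge R),\qquad\|v\|_2\le CR,\qquad\|v\|_1\le CR\sqrt{1\vee d_0(R)}.$$
This gives the $\ell_2$ bound. Since $d_0(R)\le C_0s$, it also gives the $\ell_1$ bound $C\sqrt sR$.

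If $R\le\psi_0$, then $\|v\|_1\le C\eta$. If $R>\psi_0$, then $R\le\tilde r$. So in either case $\|\hat\beta-\beta\|_1\le C(\eta+\sqrt s\,\tilde r)$. Finally, if $\psi_+>r_+$, then $\eta^2\ge\psi_+^2s/K$. Hence $\sqrt s\,\tilde r\le\sqrt s\,r_++\sqrt K\eta$. ∎

## Appendix B. Corollary 1 and the examples

*Proof of Corollary 1.* By reflection, assume $\tau\le1/2$. Zhang and Zhu define a pooled coefficient $w^{\mathcal A}$ by the moment equation in our Condition 2, summed over all observations. Their conditions supply the following facts.

- Their Condition 3 implies our Condition 1.
- Their Condition 4, with their formula for $\beta-w^{\mathcal A}$, gives $\|\beta-w^{\mathcal A}\|_1\le c_M\eta$.
- Their Condition 5 gives $|x^\top(w^{\mathcal A}-w^{(k)})|\le b_0$ in study $k$.
- Their Condition 1 says that the conditional error densities are $l_0$-Lipschitz and at least $f_l$ on $[-b_0,b_0]$.

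An $l_0$-Lipschitz density is bounded by $\sqrt{l_0}$. The residuals $y-x^\top w^{\mathcal A}$ and the target errors have conditional density at least $f_l/2$ on $[-f_l/(2l_0),f_l/(2l_0)]$.

Take $g(r)=f_lr/4$ and $A=\max(1/\tau,8\sqrt{l_0}/f_l)$. The target and the pooled source then satisfy Conditions 2 and 3, and the requirement for zero shift, at every $r\le\bar r:=\min\{f_l/(2l_0),4\tau/f_l\}$.

On this range $d_0(r)\asymp n_0r^2/L$ and $d_+(r)\asymp nr^2/L$. The sample size assumptions ensure $r_+\vee\psi_0\le\bar r$, and $\psi_+\le\psi_0$. Theorem 1, with $K=1$ and contrast bound $c_M\eta$, now gives both bounds.

It remains to see that the gaps play no role. When the gaps are at most $\tau$ and the shifts are zero, each objective is $a_k/L$ times a function that does not involve them. ∎

*The examples in Remark 1.* The first follows from $2t\le re^{t/r}$.

For a log-concave error with distribution function $F$, both $F$ and $1-F$ are log-concave. The first fact gives $F(t)\le\tau e^{ft/\tau}$. The second says that the hazard rate is nondecreasing. So the density is at most $2f$ on $t\le0$, and at least $f/4$ on $\{t\ge0:F(t)\le3/4\}$. This gives (a). For $fr\le\tau/2$ it also gives
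$$\mathbb P(|\epsilon|\le t)\le3fte^{ft/\tau}\le24g(r)e^{t/r}.$$

For a Student law with $\tau$-quantile $-q$, the density is comparable to $f\asymp\tau/q$ within distance $q/2$ of the quantile. This gives (a), and (b) for $t\le q/2$. For $t>q/2$, use $g(r)e^{q/(2r)}\gtrsim\tau e^{q/(4r)}\ge1$, which holds when $q/r\ge4\log(1/\tau)$.

## Appendix C. Proof of Theorem 2

We construct errors that have the required mass at every scale but reveal little about the location. Write $I$ for mutual information and $H$ for entropy.

**Lemma 3.** *Let $g$ satisfy Condition 4. There are laws $(P_m)_{m\in\mathbb R}$ with two properties.*

1. *If $Y\sim P_m$, then $\epsilon=Y-m$ satisfies $\mathbb P(\epsilon\le0)=\tau$, and satisfies Condition 3 whenever $g(r)\le1/10$, with $A$ depending only on $\nu$.*
2. *If $G\sim N(0,h^2)$ and $Y\mid G\sim P_G$, then $I(G;Y)\le C_\nu\,g(h)^2/\{\tau\vee g(h)\}$.*

*Proof.* Let $U,V$ be uniform on $(0,1)$ and let $Z$ be standard normal, all independent. Put $\sigma=g^{-1}(\tau)$ and $T=\frac25g^{-1}(V/10)$. With $\langle\cdot\rangle$ denoting the nearest integer, define
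$$
Y=\begin{cases}m+\sigma Z/4,&V\le2\tau,\\ T\,(\langle m/T\rangle+1+U),&V>2\tau.\end{cases}
$$
In the second case $\frac15g^{-1}(V/10)\le\epsilon\le g^{-1}(V/10)$. Hence $\mathbb P(\epsilon\le0)=\tau$.

*Part 1.* If $g(r)\le\tau/4$, then $r\le\sigma/4$, and the first case puts mass at least $2\tau\cdot4r/(3\sigma)\ge2g(r)$ on $(0,r]$. If $\tau/4<g(r)\le1/10$, the second case puts mass at least $10g(r)-2\tau\ge2g(r)$ there. This is (a). For (b),
$$\mathbb P(|\epsilon|\le t)\le8g(t)+10g(5t)\le18g(r)(1\vee5t/r)^\nu\le Ag(r)e^{t/r}.$$

*Part 2.* Put $\Delta=g(h)$. Since $V$ is independent of $G$,
$$
I(G;Y)\le I(G;Y\mid V)\le\tau\log(1+16h^2/\sigma^2)+\int_{2\tau}^1H\big(\langle hZ/T(v)\rangle\big)\,dv,
$$
where the first term is absent if $\tau=0$. If $\Delta\le\tau$, that term is at most $16\Delta^2/\tau$, by linearity of $g$. If $\Delta>\tau$, it is at most $\tau\log\{1+16(\Delta/\tau)^{2\nu}\}\le C_\nu\Delta$.

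For the integral we claim that $H(\langle tZ\rangle)\le C_qt^q$ for all $t,q>0$. Indeed, $\mu=\mathbb E|\langle tZ\rangle|\le2te^{-1/(8t^2)}$. The geometric law maximizes entropy on the nonnegative integers for a given mean, so
$$H(\langle tZ\rangle)\le(1\wedge\mu)\log2+\log(1+\mu)+\mu\log(1+1/\mu).$$
This is $O(\log(1+t))$ for $t\ge1$ and $O(\sqrt\mu)$ for $t\le1$, which proves the claim.

By Condition 4, $h/T(v)\le\frac52(10\Delta/v)^\nu$ for $v\le10\Delta$, and $h/T(v)\le\frac52(10\Delta/v)^{1/\nu}$ for $v>10\Delta$. Take $q=1/(2\nu)$ and $q=2\nu$, respectively. The integrand is then at most $C_\nu\min\{(\Delta/v)^{1/2},(\Delta/v)^2\}$. Its integral over $v>2\tau$ is at most $C_\nu\min(\Delta,\Delta^2/\tau)$. ∎

*Proof of Theorem 2.* In study $k$, draw $y$ given $x$ from the law $P_{x^\top w^{(k)}}$ of Lemma 3 with $g=g_k$.

For $1\le j\le s$, there is a set $\mathcal M$ of binary $p$-vectors with exactly $j$ ones, pairwise Hamming distances at least $j/2$, and
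$$\log|\mathcal M|\ge0.2\,j\log(p/j)\ge jL/20$$
(Massart, 2007, Lemma 4.10). Let $\beta$ be uniform on $(h/\sqrt j)\mathcal M$. These points are separated by $h/\sqrt2$ in $\ell_2$ and by $h\sqrt j/2$ in $\ell_1$.

The variable $x^\top\beta$ is $N(0,h^2)$. For one observation from a study with coefficient $\beta$,
$$I(\beta;x,y)=I(\beta;y\mid x)\le I(x^\top\beta;y).$$
The observations are independent given $\beta$. So by Lemma 3, such a study contributes at most $C_\nu Ld_k(h)$ to the total information.

Condition 4 also gives $d_k(cr)\le c^{1/\nu}d_k(r)$ for $c\le1$. By Fano's inequality, the error is at least half the separation with probability at least $1/2$, provided that the total information is at most $jL/80$ and $p$ is large. We use the two configurations of Li, Cai and Li (2022).

*Identical studies.* Take $w^{(k)}=\beta$ for all $k$, $j=s$, and $h=c(r_0\wedge r_+)$. The information is at most $2C_\nu c^{1/\nu}C_0sL$, which is small enough for small $c$. This gives lower bounds of order $r_0\wedge r_+$ in $\ell_2$ and $\sqrt s(r_0\wedge r_+)$ in $\ell_1$.

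*Uninformative sources.* Suppose $\eta>0$. Take $w^{(k)}=0$ for $k\ge1$, and put
$$r=r_0\wedge\psi_0,\qquad j=\lfloor s\wedge\{1\vee d_0(r)\}\rfloor,\qquad h=cr.$$
Then $\|\beta\|_1=cr\sqrt j\le\eta$, so the model lies in $\mathcal P$. Only the target carries information, and $1\vee d_0(r)\le2C_0j$. So the information is again small enough. This gives lower bounds of order $r$ in $\ell_2$ and $r\sqrt j$ in $\ell_1$. If $r=r_0$, then $j=s$. If $r=\psi_0$, then $\eta^2\le2C_0r^2j$. Thus $r\sqrt j\gtrsim\sqrt s\,r_0\wedge\eta$.

Taking the larger of the two bounds in each norm completes the proof. ∎

## Appendix D. Proof of Theorem 3

Fix $\Delta\in\mathcal G$ with $r=g^{-1}(\Delta)\ge R$. Each statement below fails with probability at most $Ce^{-L}$.

*Accuracy of $\hat\beta_\Delta$.* Either $r\ge r_0$ or $r\ge\tilde r\vee\psi_0$. By Propositions 1 and 2, the target-only candidate is within $Cr$ of $\beta$ in the first case, and the transfer candidate is in the second.

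Suppose $d_0\ge C_0$. Apply Lemma 2(b) on fold 3, with $\beta+b$ equal to an accurate candidate. Condition 1 is invariant under rotations, so we may put the difference $v$ of the two candidates on a coordinate axis. If the other candidate is selected, then
$$0\ge(\kappa d_0-\lambda_0/2)\|v\|_2-Cr(d_0+1).$$
Since $\lambda_0\le\kappa d_0$, this gives $\|v\|_2\le Cr$.

Suppose instead $d_0<C_0$. Then $r<r_0$, so the transfer candidate is accurate. Moreover $d_+\ge C_0$ and $\eta\le\sqrt{C_0}\,r$.

In both cases there is $C_1$, not depending on $M$, such that $\hat\beta_\Delta$ is within $C_1r$ of $\beta$ and of the coefficient of every study represented in $\mathcal V$. Since $d_k\le n_k\Delta/L$, Hoeffding's inequality also gives $|\mathcal V|\Delta\ge C_0L/6$.

*Accuracy of $\hat r_\Delta$.* Condition on the labels and on folds 1 and 2. The residuals on $\mathcal V$ are independent, and each has the form $\epsilon-x^\top b$ with $\|b\|_2\le C_1r$. Condition 3(b) gives
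$$\mathbb P(|\epsilon-x^\top b|\le C_1r)\le A\Delta e^{C_1}\,\mathbb Ee^{|x^\top b|/r}\le M\Delta/2,$$
where the last inequality defines $M$.

Let $r'=g^{-1}(2M\Delta)$, and choose $C_2$ so that $\mathbb P(|x^\top b|\le C_2r)\ge1/2$. Since $2M\Delta\le\bar\Delta$, Condition 3(a) holds at $r'$ and gives
$$\mathbb P(|\epsilon-x^\top b|\le r'+C_2r)\ge2M\Delta.$$
Chernoff's bounds for the two counts yield $C_1r\le\hat r_\Delta\le r'+C_2r$.

*Selection.* Take a union bound over the $O(\log n)$ grid points with $\Delta\ge g(R)$, and let $\Delta^*$ be the smallest of them. We have $g(R)\ge1/n$, because $d_0(R)\vee d_+(R)\ge1$. Hence $\Delta^*\le2g(R)$.

For every grid point $\Delta'\ge\Delta^*$,
$$\|\hat\beta_{\Delta^*}-\hat\beta_{\Delta'}\|_2\le2C_1g^{-1}(\Delta')\le2\hat r_{\Delta'}.$$
Therefore $\hat\Delta\le\Delta^*$, and
$$
\|\hat\beta_{\hat\Delta}-\beta\|_2\le2\hat r_{\Delta^*}+C_1g^{-1}(\Delta^*)\le Cg^{-1}\{4Mg(R)\}.
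$$
The last assertion of the theorem follows from the lower power bound in Condition 4. ∎
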